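\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\title{Exponentially Accurate Banded Inverses for Sparse Bi-Lipschitz Maps with Jacobians of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On every finite metric space, the inverse of a well-conditioned banded matrix is exponentially close to a banded matrix. We prove a nonlinear, nonsmooth version of this theorem. Let $F$ be a banded bi-Lipschitz map with boundedly many variables per equation and equations per variable, whose partial derivatives have uniformly bounded variation along coordinate lines. This includes sparse piecewise affine bi-Lipschitz maps with boundedly many pieces per equation. We show that $F^{-1}$ has banded approximations whose relative error, over all right-hand sides, is exponentially small in the bandwidth. The rate is independent of the dimension and of the metric space, and neither monotonicity nor a growth condition is assumed. The proof combines a local Gibbs sampler, weighted by the Jacobian determinant, with the Piola identity. For semilinear systems we obtain explicit rates from metric regularity alone, and we show by an example that this fails for general banded Lipschitz maps. The semilinear bounds are applied to input-constrained linear quadratic control of dissipative networks, uniformly in the time step.
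\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a system of nonlinear equations $F(x)=y$ whose equations and unknowns are located at the nodes of a finite metric space $(V,d)$. Each equation involves only unknowns within distance $\overline\kappa$, and $F$ is well conditioned:
\begin{equation}\label{eqn:bilip}
a\|x-x'\|\le \|F(x)-F(x')\|\le b\|x-x'\|,\qquad x,x'\in\R^N,\quad 0<a\le b .
\end{equation}
Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We ask whether each node can compute its part of the solution, approximately, from the nearby part of $y$.

Our main theorem gives a positive answer when $F(0)=0$, each row and column of the Jacobian pattern has at most $\Delta$ entries, and the partial derivatives of $F$ have variation at most $mb$ along coordinate lines. For each $\kappa$ there is then a map $G$ of bandwidth $\kappa$ such that
\begin{equation}\label{eqn:intro}
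\|F^{-1}(y)-G(y)\|\le \frac2a\,e^{-\gamma\kappa/\overline\kappa}\,\|y\|\qquad\text{for all }y\in\R^N,
\end{equation}
where $\gamma>0$ depends only on $b/a$, $\Delta$ and $m$.

For matrices, such bounds go back to Demko, Moss and Smith \cite{dms}; see also \cite{bl}. Shin, Tan and Anitescu \cite{sta} proved them for Moore--Penrose inverses on arbitrary finite metric spaces, with a prefactor of order $1/a$, and applied them to continuous-time optimal control. These proofs approximate $1/x$ by polynomials, a device with no direct nonlinear counterpart.

For nonlinear systems, the closest results we know concern decay of sensitivity. It has been proved for nonlinear programs on graphs \cite{saz} and for convex network flows \cite{rt}. Sun \cite{sun} proved a Wiener lemma for differentiable strictly monotone maps. Decay of sensitivity does not give \eqref{eqn:intro} on a general metric space, because the number of nodes at distance $R$ may grow faster than their influence decays. The gap is real even for linear operators. Decay of off-diagonal blocks implies banded approximability on spaces with Property A \cite{sz}, but not on expanders \cite{ozawa}.

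If $F$ is uniformly smooth, one can use gradient descent on $\|F(x)-y\|^2$, which is a local iteration. For nonsmooth $F$ this argument breaks down: averages of Jacobians can be singular, so a Clarke stationary point of the residual need not be a solution. We replace descent by sampling from the density
\[
|\det DF(x)|\,\exp\!\big(-\|F(x)-y\|^2/2\sigma^2\big),
\]
the pullback of a Gaussian. We do not prove that the sampler mixes. A free energy argument, in the manner of Holley \cite{holley}, shows only that it comes close to local equilibrium in bounded time. The new step is that the Piola identity forces such a state to have a small residual.

\paragraph{Contributions}
The main contribution is the bound \eqref{eqn:intro}. Two further results clarify its hypotheses. When the nonlinearity acts within single nodes, metric regularity suffices and the rate is explicit; this part adapts the convergence theory of alternating projections \cite{llm,dil}. For general banded Lipschitz maps, we show that the same regularity hypothesis does not give any banded approximation. We have not been able to remove the bounded variation hypothesis from \eqref{eqn:intro}, and its rate $\gamma$ is not explicit.

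\paragraph{Organization}
Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:semi} treats semilinear systems and gives the counterexample. Section~\ref{sec:control} contains an application to optimal control, and Section~\ref{sec:concl} lists open questions.

\section{Main Results}\label{sec:main}

We first define banded maps and state the theorem. We then reduce it to a lemma about right-hand sides whose nonzero entries have comparable size, and prove that lemma by sampling.

\subsection{Banded Maps Indexed by Finite Metric Spaces}

Every coordinate of every vector below is assigned to a node of $(V,d)$.

\begin{definition}
A map between Euclidean spaces is \emph{$\kappa$-banded} if each output coordinate depends only on the input coordinates whose nodes are within distance $\kappa$ of its own node.
\end{definition}

For linear maps this is the notion used in \cite{sta}. Bandwidths add under composition.

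\begin{assumption}\label{ass:main}
The map $F:\R^N\to\R^N$ is $\overline\kappa$-banded with $\overline\kappa>0$, $F(0)=0$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item $F$ satisfies \eqref{eqn:bilip}.
\item Each $F_i$ depends on at most $\Delta$ variables, and each variable enters at most $\Delta$ of the $F_i$.
\item For all $i,j,l$ and almost every line parallel to the $j$th axis, the derivative $\partial_lF_i$ agrees almost everywhere on the line with a function of total variation at most $mb$.
\end{enumerate}
\end{assumption}

\begin{remark}
Given (a), condition (c) holds with $m=2p$ if each $F_i$ is affine on each of $p$ convex polyhedra that cover the space. More generally, it holds if the $F_i$ are semialgebraic of bounded complexity. Their derivatives are then bounded by $b$ and have boundedly many intervals of monotonicity on each line \cite{vdd}. Nothing is assumed about the sizes of the pieces or the angles between them.
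\end{remark}

\subsection{Main Theorem}

By invariance of domain, \eqref{eqn:bilip} makes $F$ a homeomorphism of $\R^N$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:main}, there is $\gamma>0$, depending only on $b/a$, $\Delta$ and $m$, such that for each $\kappa\ge0$ some $\kappa$-banded map $G:\R^N\to\R^N$ satisfies
\[
\|F^{-1}(y)-G(y)\|\le \frac2a\,e^{-\gamma\kappa/\overline\kappa}\,\|y\|\qquad\text{for all }y\in\R^N .
\]
\end{theorem}

The map $G$ is deterministic. Randomness is used only in its construction.

In the rest of this section we normalize $a=1$ and assume $b,\Delta\ge2$. The letters $C,c$ denote positive constants that depend only on $b,\Delta,m$ and may change from line to line.

Form the bipartite graph in which row $i$ is adjacent to variable $j$ if $F_i$ depends on $x_j$. Distances in this section refer to this graph, and graph distance $t$ implies metric distance at most $t\overline\kappa$. For a vertex set $E$, let $\partial E$ be its set of neighbors and $E^t$ the set of vertices within distance $t$. Thus $|E^t|\le\Delta^{t+1}|E|$. We write $u_E$ for the restriction of a vector to $E$, extended by zero, and $[u]_M$ for the vector obtained by clipping each entry to $[-M,M]$.

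Let $\cJ$ be the set of $N\times N$ matrices that are supported on the edges of the graph and have all singular values in $[1,b]$. The Jacobian $J(x)=DF(x)$ exists almost everywhere and belongs to $\cJ$. The sign of its determinant is the degree of $F$. After changing the sign of one equation, we may assume $\det J(x)>0$.

We need two elementary lemmas. The first is the polynomial argument of \cite{dms,bl,sta} in its simplest form.

\begin{lemma}\label{lem:linear}
For $J\in\cJ$, the matrix $Q_k(J):=b^{-2}\sum_{n=0}^{k-1}(I-b^{-2}J^\top J)^nJ^\top$ satisfies $\|J^{-1}-Q_k(J)\|\le(1-b^{-2})^k$. Every $H$ in the convex hull of $\{J^{-1}:J\in\cJ\}$ satisfies $\|H\|\le1$ and the following.
\begin{enumerate}[label=(\alph*)]
\item If $E$ has distance at least $R$ from the support of $\psi$, then $\|(H\psi)_E\|\le Ce^{-cR}\|\psi\|$.
\item If $\|\psi\|_\infty\le1$ and $M\ge1$, then $\|H\psi-[H\psi]_M\|\le CM^{-c}\|\psi\|$.
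\end{enumerate}
For any $x,x'$ there is such an $H$ with $x-x'=H(F(x)-F(x'))$.
\end{lemma}

\begin{proof}
We have $J^{-1}-Q_k(J)=(I-b^{-2}J^\top J)^kJ^{-1}$. The entries of $Q_k(J)$ vanish at distances $2k$ or more, and $\|Q_k(J)\psi\|_\infty\le C^k\|\psi\|_\infty$. These facts persist under averaging over $J$. Taking $k=\lfloor R/2\rfloor$ gives (a), and taking $k=\lfloor\log M/\log C\rfloor$ gives (b).

The derivative of the Lipschitz map $F^{-1}$ lies almost everywhere in the stated convex hull, which is compact. The last claim follows by integrating the derivative of a mollification of $F^{-1}$ along a segment and passing to the limit.
\end{proof}

Let $P_j(J,\psi):=(\adj(J)\psi)_j$. This is the determinant of $J$ with its $j$th column replaced by $\psi$.

\begin{lemma}\label{lem:det}
Let $J\in\cJ$.
\begin{enumerate}[label=(\alph*)]
\item If $J'\in\cJ$ differs from $J$ in at most $k$ rows, then $|\det J'|\le b^k|\det J|$.
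\item Let $\widetilde J$ be any matrix with $\|\widetilde J-J\|\le3b$ that differs from $J$ only in a set $W$ of at most $\Delta^4$ columns. Then
\[
|P_j(\widetilde J,\psi)|\le C\,|\det J|\,\|(J^{-1}\psi)_W\|\qquad\text{for all }j\in W\text{ and all }\psi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), at least $N-k$ eigenvalues of $J'J^{-1}$ equal $1$, and the others have modulus at most $b$. In (b), list the indices in $W$ first. Then
\begin{equation}\label{eqn:block}
J^{-1}\widetilde J=\begin{bmatrix}X&0\\ *&I\end{bmatrix},\qquad X=I+\big(J^{-1}(\widetilde J-J)\big)_{W\times W}.
\end{equation}
The rows of the adjugate of this matrix indexed by $W$ are $[\adj X\;\;0]$. Since $\adj\widetilde J=\adj(J^{-1}\widetilde J)\adj J$, we get $(\adj(\widetilde J)\psi)_W=\det J\cdot\adj(X)(J^{-1}\psi)_W$. The size and the norm of $X$ are bounded.
\end{proof}

The next lemma is the core of the argument. Its proof occupies Section~\ref{sec:flat}.

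\begin{lemma}\label{lem:flat}
For each integer $R\ge10$ there is a radius $s$, depending only on $R,b,\Delta,m$, with the following property. Let $x^0\in\R^N$, and let $e\in\R^N$ satisfy $1/2<|e_i|\le1$ on its support $S$. Then there is a vector $h=h(x^0,e)$, supported in $S^R$, such that
\[
\|F(x^0+h)-F(x^0)-e\|\le C\exp(-cR)\,\|e\| .
\]
Moreover, $h_j$ depends only on the entries of $x^0$ and $e$ within distance $s$ of $j$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assumption~\ref{ass:main} is invariant under the rescaling $F\mapsto 2^{-k}F(2^k\,\cdot)$. Hence Lemma~\ref{lem:flat} also applies when $2^{k-1}<|e_i|\le2^k$ on the support, for any $k\in\mathbb Z$, with the same constants.

Fix $x^0$ and $y$, and put $g=y-F(x^0)$. Say that row $i$ has level $k$ if $2^{k-1}<|g_i|\le2^k$. Discard a row of level $k$ if some row within distance $2R+2$ has level at least $k+K$. The discarded part of $g$ has squared norm at most $\Delta^{2R+3}4^{1-K}\|g\|^2$. We choose a positive integer $K\le CR$ so that this is at most $\|g\|^2/16$. Let $g^k$ be the restriction of $g$ to the remaining rows of level $k$, and define
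\[
x^{p+1}=x^p+\sum_{k\equiv p\ (\mathrm{mod}\ K)}h(x^p,g^k),\qquad p=0,\dots,K-1 .
\]
Within one sum, the supports of the $g^k$ are more than $2R+2$ apart. So no row is affected by two of the corrections. Their effects on $F$ add, and their errors have disjoint supports. Consequently
\[
\|F(x^K)-y\|\le\big(KC\exp(-cR)+1/4\big)\|g\|\le\tfrac12\|F(x^0)-y\|,
\]
once $R$ is a large enough constant.

Each coordinate of $x^K$ depends on $(x^0,y)$ only within a radius $s_0=s_0(b,\Delta,m)$. Starting from $0$, repeat the procedure $n=\lfloor\kappa/(s_0\overline\kappa)\rfloor$ times. The result is a $\kappa$-banded map $G$ with $\|F(G(y))-y\|\le2^{-n}\|y\|$. By \eqref{eqn:bilip}, the theorem holds with $\gamma=(\log 2)/s_0$.
\end{proof}

\subsection{Local Solution by Sampling}\label{sec:flat}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Replace $F$ by $F(x^0+\cdot)-F(x^0)$, and assume $S\neq\emptyset$. Put $r(x)=F(x)-e$ and $x^\star=F^{-1}(e)$.

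Let $\Lambda$ be the set of variables in $S^{4R}$, let $n=|\Lambda|$, and let $\mathcal I=\partial\Lambda$. Call $i\in\mathcal I$ \emph{inner} if $\partial i\subseteq\Lambda$, and \emph{outer} otherwise. Since the graph is bipartite, every outer row has distance $4R$ from $S$, and every $j\in\Lambda$ is adjacent to an inner row. We set
\begin{equation}\label{eqn:params}
\sigma=\exp(-R)\Delta^{-2R-1},\qquad M=\exp(R),\qquad L=\exp(2R)\Delta^{R+1}.
\end{equation}
Then $\sigma^2n\le\exp(-2R)|S|$. Constants written $C_R$ may also depend on $R$. All laws of $x$ below are absolutely continuous, so Lebesgue null sets can be ignored.

\medskip\noindent\emph{Step 1: the reference measure.}
Let $U=\|r\|^2/2\sigma^2$, and let $\mu$ be the probability measure with density proportional to $\det J(x)\exp(-U(x))$. For nonempty $B\subseteq\Lambda$, let $\E_B$ denote conditional expectation under $\mu$ given the coordinates outside $B$. Put $U_B=\|r_{\partial B}\|^2/2\sigma^2$, so that $U-U_B$ does not depend on $x_B$.

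Fix the coordinates outside $B$. If $\bar x$ minimizes $U_B$, then \eqref{eqn:bilip} gives $\|x-\bar x\|\le2\|r_{\partial B}(x)\|$. Therefore
\[
\int \exp(-U_B/2)\,dx_B\le(C\sigma)^{|B|}.
\]
Let $x'$ be any point with the same outside coordinates. Integrating over a cube of side $2\sigma$ centered at $x'$ gives
\[
\int \exp(-U_B)\,dx_B\ge(\sigma/C)^{|B|}\exp(-2U_B(x')).
\]
By Lemma~\ref{lem:det}(a), $\det J$ varies by a factor of at most $C^{|B|}$ as $x_B$ varies. Hence the conditional density of $x_B$ is at least $(C\sigma)^{-|B|}\exp(-U_B)$, and
\begin{equation}\label{eqn:moment}
\tfrac12\E_BU_B\le\log\E_B\exp(U_B/2)\le C|B|+2U_B(x').
\end{equation}

Now let $B=\{j\}$ and $\rho=\sigma+\|r_{\partial j}(x')\|$. Within distance $\sigma^2/(b\rho)$ of $\bar x$ on the line, $U$ exceeds its minimum by at most $3/2$. Thus
\begin{equation}\label{eqn:density}
\sup_{x_j}\exp(-U)\le C\,\frac{\sigma+\|r_{\partial j}(x')\|}{\sigma^2}\int\exp(-U)\,dx_j .
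\end{equation}

\medskip\noindent\emph{Step 2: a local sampler.}
Let $T\ge1$ be a parameter, to be chosen in Step 3. Let $i$ be inner, and let $x$ be the current state. Under $\mu$, the conditional density of a point $x'$ that agrees with $x$ outside $\partial i$ is proportional to $\exp(-U_{\partial i}(x'))\det X$. Here $X$ is given by \eqref{eqn:block} with $J=J(x)$ and $\widetilde J=J(x')$, and $W$ is the set of variables within distance $3$ of $i$. We have $1/C\le\det X\le C$.

Replace $J^{-1}$ by $Q_k(J)$ in the formula for $X$, and normalize. For $k$ large, depending only on $T,b,\Delta$, this defines an update of $x_{\partial i}$ whose density is within a factor $\exp(\pm1/T)$ of the exact conditional density. The update reads $x$, $x^0$ and $e$ only within distance $2k+5$ of $i$.

Start from the law $\nu_0$ under which all $N$ coordinates are independent and uniform on $[-\sigma,\sigma]$. Give every row an independent Poisson clock of rate $1$. When the clock of an inner row rings, apply its update. Stop at an independent exponential time of mean $T$, and let $\nu$ be the law of the final state.

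For a law $\lambda$, let $\lambda^B$ be the law obtained by resampling $x_B$ exactly from the conditional law under $\mu$. Let $D_B(\lambda)=\mathrm{KL}(\lambda\,\|\,\lambda^B)$ be the relative entropy. By the chain rule, $D_B$ increases with $B$, and $D_\Lambda(\lambda)-D_B(\lambda)$ depends only on the marginal of $\lambda$ outside $B$. If $K_i$ is the kernel of the update at $i$, it follows that
\[
D_\Lambda(\lambda K_i)\le D_\Lambda(\lambda)-D_{\partial i}(\lambda)+1/T .
\]
Let $p\le\Delta n$ be the number of inner rows. The number of updates is geometric, so
\[
(1+pT)\,\nu=\nu_0+T\sum_{i\ \mathrm{inner}}\nu K_i .
\]
The functional $D_\Lambda$ is convex. It is finite at $\nu$, because each update raises it by at most $1/T$. The last two displays therefore give
\begin{equation}\label{eqn:dissipation}
D_\Lambda(\nu)+T\sum_{i\ \mathrm{inner}}D_{\partial i}(\nu)\le D_\Lambda(\nu_0)+p\le C|S|/\sigma^2 .
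\end{equation}
For the second inequality we used the lower bound on the conditional density from Step 1, and the bound $\|r_{\mathcal I}\|\le\|e\|+C\sigma\sqrt n$ on the support of $\nu_0$.

We draw two consequences. First, the entropy inequality gives
\[
\E_\nu U_\Lambda/2\le D_\Lambda(\nu)+\E_\nu\log\E_\Lambda\exp(U_\Lambda/2).
\]
Applying \eqref{eqn:moment} with $x'_\Lambda=0$, we obtain
\begin{equation}\label{eqn:apriori}
\E_\nu\|r_{\mathcal I}\|^2\le C|S| .
\end{equation}
Second, let $\mathcal B$ be the set of pairs $(i,B)$ with $i$ inner and with $B=\partial i$ or $B=\{j\}\subseteq\partial i$. Write $\|\cdot\|_1$ for the total variation norm. Pinsker's inequality, the Cauchy--Schwarz inequality and \eqref{eqn:dissipation} give
\begin{equation}\label{eqn:tv}
\sum_{(i,B)\in\mathcal B}\|\nu-\nu^B\|_1\le C_R|S|/\sqrt T .
\end{equation}

\medskip\noindent\emph{Step 3: local equilibrium forces a small residual.}
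Define
\[
\varphi(x)=[r(x)_{S^{2R}}]_L,\qquad v(x)=J(x)^{-1}\varphi(x),\qquad f_j=(J^\top r)_j\,v_j=\sigma^2(\partial_jU)\,v_j .
\]
We will show that, for $T$ large enough in terms of $R$,
\begin{equation}\label{eqn:goal}
\E_\nu\|\varphi\|^2\le C\exp(-cR)|S| .
\end{equation}

For $i\in\mathcal I$, let $W_i$ be the set of variables within distance $3$ of $i$. Put
\[
\rho_i=\sigma+\|r_{\mathcal I\cap\{i\}^2}\|,\qquad V_i=\|v_{W_i}\|+L\,\mathbf 1\{i\in S^{2R+2}\}.
\]
By \eqref{eqn:apriori}, $\sum_i\E_\nu\rho_i^2\le C|S|$. Also $|f_j|\le b\rho_iV_i$ for $j\in\partial i\cap\Lambda$.

Suppose $x'$ differs from $x$ only in $\partial i\cap\Lambda$. Then $\|\varphi(x')-\varphi(x)\|\le CL\,\mathbf 1\{i\in S^{2R+2}\}$, so
\begin{equation}\label{eqn:V}
\|(J(x)^{-1}\varphi(x'))_{W_i}\|\le CV_i(x),\qquad V_i(x')\le CV_i(x).
\end{equation}
The second inequality follows from the first and Lemma~\ref{lem:det}.

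\smallskip
\emph{Integration by parts.} Let $F^\delta$ be a standard mollification of $F$, and let $J^\delta=DF^\delta$. Each $F_i^\delta$ depends only on the variables in $\partial i$, and $\|J^\delta\|\le b$. The matrix $J^\delta$ may be singular, but it will appear only inside polynomials. Let
\[
\omega_{ijl}=\frac{\partial P_j}{\partial J_{il}}(J^\delta,\varphi).
\]
This is zero for $l=j$. For $l\ne j$ it is the determinant of $J^\delta$ with column $j$ replaced by $\varphi$ and column $l$ replaced by the $i$th unit vector. Hence $\omega_{ijl}=-\omega_{ilj}$. For $j\in\Lambda$ and $i\in\partial j$, define the following function of the coordinates other than $x_j$:
\[
s^\delta_{ij}=\frac{\sigma^2}{Z_j}\int\exp(-U)\sum_{l\in\partial i}\omega_{ijl}\,\partial_j\partial_lF_i^\delta\,dx_j,
\qquad Z_j=\int\exp(-U)\det J\,dx_j .
\]
Expand the identity $\int\partial_j\big(\exp(-U)P_j(J^\delta,\varphi)\big)dx_j=0$ and let $\delta\to0$. Since $J^\delta\to J$ boundedly almost everywhere, this gives
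\begin{equation}\label{eqn:parts}
\E_{\{j\}}f_j=\sigma^2\,\E_{\{j\}}(J^{-1}\partial_j\varphi)_j+\lim_{\delta\to0}\sum_{i\in\partial j}s_{ij}^\delta\qquad\text{almost everywhere.}
\end{equation}
The first term on the right has modulus at most $b\sigma^2$.

For an inner row $i$, Fubini's theorem shows that $\E_{\partial i}\sum_{j\in\partial i}s_{ij}^\delta$ is a multiple of
\[
\int\exp(-U)\sum_{j,l\in\partial i}\omega_{ijl}\,\partial_j\partial_lF^\delta_i\,dx_{\partial i}.
\]
The integrand vanishes by antisymmetry. This is the Piola identity, taken one row at a time, and it yields
\begin{equation}\label{eqn:piola}
\int\sum_{j\in\partial i}s^\delta_{ij}\,d\nu^{\partial i}=0\qquad\text{for inner }i .
\end{equation}

\smallskip
\emph{Size of $s_{ij}^\delta$.} We claim that almost everywhere
\begin{equation}\label{eqn:s}
\limsup_{\delta\to0}|s^\delta_{ij}(x)|\le C\rho_i(x)V_i(x).
\end{equation}
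Take a point of differentiability $x$ at which $J^\delta(x)\to J(x)$, and let $x'$ run over the line through $x$ in direction $j$. The rows of $J^\delta(x')$ outside $\partial j$ are constant on this line. So $J^\delta(x')$ is within $o(1)$, uniformly on the line, of the matrix $\widetilde J$ that has the rows of $J^\delta(x')$ in $\partial j$ and the rows of $J(x)$ elsewhere.

The polynomial $P_j$ is affine in the entry $(i,l)$. Its derivative in that entry is thus the difference of its values at $\widetilde J+E_{il}$ and $\widetilde J$, where $E_{il}$ is a matrix unit. Lemma~\ref{lem:det}(b) and \eqref{eqn:V} give
\[
|\omega_{ijl}(x')|\le C\det J(x)\,V_i(x)+o(1),\qquad\text{uniformly in }x'.
\]
Assumption~\ref{ass:main}(c) gives $\int|\partial_j\partial_lF_i^\delta|\,dx_j\le mb$; this is its only use. Finally, \eqref{eqn:density} and Lemma~\ref{lem:det}(a) give $\sigma^2\det J(x)\sup_{x_j}\exp(-U)\le C\rho_i(x)Z_j$. These three bounds prove \eqref{eqn:s}.

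The same bounds show that $|s^\delta_{ij}|$ is at most a multiple of $\rho_i$ that is independent of $\delta$, though it may depend on $N$ and $R$. This justifies dominated convergence and the reverse Fatou lemma below.

\smallskip
\emph{Summation.} We have $\sum_{j\in\Lambda}f_j=\langle r,Jv_\Lambda\rangle$. The entry $(Jv_\Lambda)_i$ equals $\varphi_i$ for inner $i$, has modulus at most $bV_i$ for outer $i$, and vanishes outside $\mathcal I$. Also $\langle r,\varphi\rangle\ge\|\varphi\|^2$.

Integrate \eqref{eqn:parts} against $\nu$ and sum over $j\in\Lambda$. On the left, replace $\int f_j\,d\nu^{\{j\}}$ by $\int f_j\,d\nu$. On the right, group the terms by rows and subtract \eqref{eqn:piola} for each inner row. With \eqref{eqn:s}, we arrive at
\begin{equation}\label{eqn:sum}
\E_\nu\|\varphi\|^2\le b\sigma^2n+C\sum_{i\ \mathrm{outer}}\E_\nu\rho_iV_i+C\sum_{(i,B)\in\mathcal B}\int\rho_iV_i\,d|\nu-\nu^B| .
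\end{equation}
The first term is at most $b\exp(-2R)|S|$. For outer $i$, the set $W_i$ has distance at least $R$ from the support of $\varphi$. By Lemma~\ref{lem:linear}(a) and \eqref{eqn:apriori}, the second term is therefore at most $C\exp(-cR)|S|$.

For the third term, write $V_i\le M'+(V_i-M')_+$. By \eqref{eqn:moment} and \eqref{eqn:V},
\[
\int\rho_i^2\,d\nu^B\le C\,\E_\nu\rho_i^2,\qquad \int(V_i-M')_+^2\,d\nu^B\le\E_\nu(CV_i-M')_+^2 .
\]
Lemma~\ref{lem:linear}(b), applied to $\varphi/L$, and \eqref{eqn:apriori} give
\[
\sum_{i\in\mathcal I}\E_\nu(CV_i-M')_+^2\le\varepsilon_R(M')\,|S|,
\]
where $\varepsilon_R$ depends only on $R,b,\Delta,m$ and tends to $0$ as $M'\to\infty$. By the Cauchy--Schwarz inequality and \eqref{eqn:tv}, the third term is at most
\[
\big(C_RM'T^{-1/4}+C\varepsilon_R(M')^{1/2}\big)|S| .
\]
Choose first $M'$ and then $T$ so that this is at most $\exp(-R)|S|$. This proves \eqref{eqn:goal}.

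\medskip\noindent\emph{Step 4: the output.}
Let $x$ have law $\nu$, and let $Y=\{i\in S^{2R}:|r_i(x)|>L\}$. The vector $r(x_\Lambda)$ is supported in $\mathcal I$ and is within $C\sigma\sqrt n$ of $r(x)_{\mathcal I}$. The vector $r(x)_{\mathcal I}-\varphi$ is supported in $Y\cup(\mathcal I\setminus S^{2R})$ and has norm at most $\|r_{\mathcal I}\|$. By Lemma~\ref{lem:linear}, $x_\Lambda-x^\star=H\,r(x_\Lambda)$, and hence
\[
\|(x-x^\star)_{S^R\setminus Y^R}\|\le\|\varphi\|+C\exp(-cR)\|r_{\mathcal I}\|+C\sigma\sqrt n .
\]
On $Y^R$ we use clipping. By \eqref{eqn:params},
\[
\|([x]_M-[x^\star]_M)_{Y^R}\|^2\le4M^2\Delta^{R+1}\|r_{\mathcal I}\|^2/L^2\le4\exp(-2R)\|r_{\mathcal I}\|^2 .
\]
Since $x^\star=H'e$ for another matrix $H'$ of the same kind, Lemma~\ref{lem:linear} also gives $\|x^\star-([x^\star]_M)_{S^R}\|\le C\exp(-cR)\|e\|$. Combine these bounds with \eqref{eqn:apriori}, \eqref{eqn:goal} and $|S|\le4\|e\|^2$. The result is
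\begin{equation}\label{eqn:out}
\big\|\E_\nu([x]_M)_{S^R}-x^\star\big\|\le C\exp(-cR)\|e\| .
\end{equation}

It remains to make the dependence exactly local. A \emph{chain} from $j$ is a sequence of rings before the stopping time, in decreasing order of time, that starts at a row adjacent to $j$ and has consecutive rows within distance $2k+6$. We count rings of all rows, so chains do not depend on $(x^0,e)$. Given that the stopping time equals $t$, the expected number of chains of length $q$ is at most $(\Delta^{2k+7}t)^q/q!$.

Let $\Omega_j$ be the event that there is no chain of length $q$ from $j$. We can choose $q$, depending only on $R,b,\Delta,m$, so that $\Omega_j$ has probability at least $1-\sigma/M$. Define
\[
h_j=\E\big([x_j]_M\mathbf 1_{\Omega_j}\big)\quad\text{for }j\in S^R,\qquad h_j=0\quad\text{otherwise.}
\]
On $\Omega_j$, the final value of $x_j$ is determined by the randomness and the data within distance $s=q(2k+6)+4R+2$ of $j$. So $h_j$ has the required dependence. The vector $h$ is within $\sigma\sqrt n$ of the expectation in \eqref{eqn:out}. Finally, $\|F(h)-e\|\le b\|h-x^\star\|$, which completes the proof.
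\end{proof}

\subsection{Comparison with Existing Results}

An invertible matrix satisfies Assumption~\ref{ass:main}(c) with $m=0$. In that case \cite{sta} gives more than Theorem~\ref{thm:main}: a rate of order $a/b$, with no restriction on $\Delta$. Theorem~\ref{thm:main} keeps the prefactor of order $1/a$ and the independence of the metric space, and extends them to nonsmooth maps.

The analogue of the sensitivity bounds in \cite{saz,rt} is Lemma~\ref{lem:linear}(a), which needs neither (c) nor sampling. It bounds the error made at one node by discarding the data beyond distance $R$. Summing the squares of these errors produces the series $\sum_{t\ge R}\exp(-2ct)\Delta^t$, which diverges unless the growth of the graph is slower than the decay. Theorem~\ref{thm:main} needs no such comparison.

\section{Explicit Bounds for Semilinear Systems}\label{sec:semi}

Optimality systems can often be written with linear coupling between the nodes and all nonlinearities and constraints inside the nodes. For such systems, injectivity and bounded variation are unnecessary. We use the following form of metric regularity.

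\begin{definition}
Let $\cY$ be a closed convex set containing $0$. A possibly set-valued map $F$ with $0\in F(0)$ is \emph{$a$-regular on $\cY$} if, for all $y,y'\in\cY$ and $x\in F^{-1}(y)$, there is $x'\in F^{-1}(y')$ with $\|x'-x\|\le\|y'-y\|/a$.
\end{definition}

A matrix is $a$-regular on its range exactly when its nonzero singular values are at least $a$. This is the hypothesis of \cite{sta}.

\subsection{Banded Approximation}

\begin{theorem}\label{thm:semi}
Let $F(x)=Ax+\cN(x)$, where $A$ is a possibly rectangular $\overline\kappa$-banded matrix. Let $\cN=\prod_{v\in V}\cN_v$ act separately at each node, have closed graph, and satisfy $0\in\cN(0)$. Suppose $F$ is $a$-regular on $\cY$, and let $n\ge0$ be an integer.
\begin{enumerate}[label=(\alph*)]
\item Let $b\ge\max(a,\|A\|)$. There is a $2n\overline\kappa$-banded map $G$ with the following property. If $\cY$ contains every point of the range of $F$ within distance $\|y\|$ of $y$, and $\bar y$ is the projection of $y$ onto $\cY$, then
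\[
\dist\big(G(y),F^{-1}(\bar y)\big)\le\frac1a\exp\Big(-\frac{na^2}{80b^2}\Big)\|y\| .
\]
\item Suppose $\cY$ is the whole space and $\cN$ is single-valued and $\ell$-Lipschitz, with $\ell\ge a$. Let $W$ be a symmetric $\kappa_W$-banded matrix with $\beta^{-1}H^{-1}\preceq W\preceq H^{-1}$, where $H=I+AA^\top/\ell^2$. Then there is an $n(2\overline\kappa+\kappa_W)$-banded map $G$ such that, for all $y$,
\[
\dist\big(G(y),F^{-1}(y)\big)\le\frac{4\sqrt\beta}a\exp\Big(-\frac{na^2}{32\beta\ell^2}\Big)\|y\| .
\]
\end{enumerate}
\end{theorem}

If $\cY$ is the range of $F$, part (a) applies to every $y$ and approximates a least squares solution. The proof is a global, quantitative form of the argument that transversality implies linear convergence of alternating projections \cite{llm,dil}.

\begin{proof}
In case (a), set $\ell=b$ and $W=I/2$. In both cases let
\[
\cM=\{(\ell x,w):w\in\cN(x)\},\qquad \mathsf T=[A/\ell\;\;I],\qquad f(z)=\tfrac12(\mathsf Tz-y)^\top W(\mathsf Tz-y).
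\]
Then $\mathsf T^\top W\mathsf T\preceq I$. Starting from $z=0$, let $z^+$ be a nearest point of $\cM$ to $z-\nabla f(z)$. Since $\cM$ is a product over the nodes, the nearest point can be selected node by node. One step has bandwidth $2\overline\kappa+\kappa_W$. Let $G(y)$ be the $x$-part of the $n$th iterate. The quadratic upper bound on $f$ gives
\begin{equation}\label{eqn:descent}
f(z^+)\le f(z)+\langle\nabla f(z),z'-z\rangle+\tfrac12\|z'-z\|^2\qquad\text{for all }z'\in\cM .
\end{equation}

(a) Taking $z'=z$ shows that $f$ does not increase, so $\mathsf Tz\in\cY$ along the iteration. Put $\phi(z)=f(z)-\|\bar y-y\|^2/4$. Convexity of $\cY$ gives $\phi(z)\ge\|\mathsf Tz-\bar y\|^2/4$. For $t\in[0,1]$, regularity provides $z'\in\cM$ with $\mathsf Tz'=(1-t)\mathsf Tz+t\bar y$ and
\[
\|z'-z\|^2\le\big((b/a)^2+(1+b/a)^2\big)t^2\|\mathsf Tz-\bar y\|^2\le20(b/a)^2t^2\phi(z).
\]
By \eqref{eqn:descent} and convexity, $\phi(z^+)\le(1-t+10(b/a)^2t^2)\phi(z)$. The choice $t=a^2/(20b^2)$ gives the factor $1-a^2/(40b^2)$. Since $\phi(0)\le\|y\|^2/4$, one more use of regularity proves the claim.

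(b) As $\mathsf T\mathsf T^\top=H$, we can write $\mathsf Tz-y=\mathsf T\zeta$ with $\zeta=(\zeta_1,\zeta_2)$ and $\|\zeta\|^2\le2\beta f(z)$. Replacing $x$ by $x-t\zeta_1/\ell$ gives $z''\in\cM$ such that both $\|z''-z\|$ and $\|\mathsf Tz''-\mathsf T(z-t\zeta)\|$ are at most $\sqrt2\,t\|\zeta\|$. Regularity then provides $z'\in\cM$ with
\[
\mathsf Tz'=\mathsf Tz-t(\mathsf Tz-y),\qquad\|z'-z\|\le(\sqrt2+2\ell/a)\,t\|\zeta\|\le4(\ell/a)\,t\|\zeta\| .
\]
By \eqref{eqn:descent}, $f(z^+)\le(1-2t+16\beta(\ell/a)^2t^2)f(z)$. The best $t$ gives the factor $1-a^2/(16\beta\ell^2)$. Taking $t=1$ in the construction of $z'$ shows that $\dist(x,F^{-1}(y))\le(4/a)\sqrt{2\beta f(z)}$. Since $f(0)\le\|y\|^2/2$, the claim follows.
\end{proof}

\subsection{Failure for General Banded Maps}

One might hope to deduce Theorem~\ref{thm:main} from regularity in a similar way. The next theorem shows that Theorem~\ref{thm:semi}(a) is false without the semilinear structure.

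\begin{theorem}\label{thm:counter}
There are constants $a,b,\Delta,\varepsilon>0$ such that the following holds for every $\kappa$. On some finite graph there is a $1$-banded, $b$-Lipschitz, noninjective map $F$ between Euclidean spaces that satisfies $F(0)=0$ and Assumption~\ref{ass:main}(b), and is $a$-regular on a closed convex set $\cY$. For every $\kappa$-banded map $G$, there is $y\ne0$ such that $\cY$ contains the ball of radius $\|y\|$ about $y$, and
\[
\|F(G(y))-y\|\ge\varepsilon\|y\| .
\]
\end{theorem}

\begin{proof}
Chapman and Lubotzky \cite{cl} constructed two-dimensional coboundary expanders of bounded degree over $\mathbb F_2$. That is, there are $\eta>0$ and arbitrarily large two-dimensional simplicial complexes of bounded vertex degree with the following properties. Let $V$ be the vertex set, $E$ the edge set, and $n=|V|$.
\begin{enumerate}[label=(\roman*)]
\item At least $\eta|S|$ edges leave each set $S\subseteq V$ with $|S|\le n/2$.
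\item If $u\in\{\pm1\}^E$ has product $-1$ on $q$ triangles, then there is $\alpha\in\{\pm1\}^V$ such that $u_{vw}\ne\alpha_v\alpha_w$ on at most $q/\eta$ edges.
\end{enumerate}
In this proof, $C$ and $c$ do not depend on $n$ or $\kappa$.

\smallskip\noindent\emph{Construction.} Orient the edges. For $u\in[-1,1]^E$, let
\[
\beta(u)=\sum_{e\in E}(1-|u_e|)+\sum_{\text{triangles }\{e,f,g\}}(1-u_eu_fu_g).
\]
Rounding $u$ to signs and applying (ii) gives $\alpha$ with $\sum_{(v,w)}|u_{vw}-\alpha_v\alpha_w|\le C_1\beta(u)$. Let $K=3/\eta$. For $x\in[-1,1]^V$ and $z\in[0,Z]^V$, define
\[
\Phi_1(u,x)=K\sum_{(v,w)\in E}|x_v-u_{vw}x_w|-\sum_v|x_v|,\qquad \Phi=\Phi_1-\Gamma\beta(u)+\sum_vz_v .
\]
The constants $\Gamma$, then $Z$, and a constant $\Theta\ge1$ are chosen large below.

Assign each edge and triangle to one of its vertices. This writes $\Phi=\sum_v\phi_v$, where the $\phi_v$ are local and uniformly Lipschitz. Let $B$ be the oriented incidence matrix, and put
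\[
F(u,x,z,s)=\big(u-\mathbf 1,\ \Theta(\phi(u,x,z)+Bs)\big),\qquad \cY=\Big\{(u',t):\Big|\sum_vt_v\Big|\le\Theta n/4\Big\}.
\]
To define $F$ on a whole Euclidean space, clip $u$ inside $\phi$, and precompose each $x_v$ and $z_v$ with a triangle wave of slope $\pm1$ that maps $\R$ onto its interval and fixes $0$. Every move inside the box lifts to a move of the same length. We take $(\mathbf 1,0,0,0)$ as the origin. Then $F(0)=0$, and $F$ is $1$-banded, sparse and Lipschitz with uniform constants.

\smallskip\noindent\emph{Regularity.} Fix $u$ and suppose $|\Phi|\le n/2$. We claim that arbitrarily small moves of $(x,z)$ can increase $\Phi$, and can decrease it, at a rate of at least $c\sqrt n$ per unit distance.

We have $\sum z_v\le3n/2+\Gamma\max\beta$. For $Z$ large, moving $z$ toward $Z\mathbf 1$ thus gives the increase. If $\sum z_v\ge n/4$, moving $z$ toward $0$ gives the decrease.

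Otherwise $\Phi_1\ge-3n/4+\Gamma\beta(u)$. Since $\Phi_1\le2K|E|$, a large $\Gamma$ ensures $4KC_1\beta(u)\le n/8$. Take $\alpha$ as above, and put $\xi_v=\alpha_vx_v$ and $\tilde u_{vw}=\alpha_v\alpha_wu_{vw}$. After replacing $\alpha$ by $-\alpha$ if necessary, the set $S=\{v:\xi_v<0\}$ has at most $n/2$ elements. Move $\xi$ to $(1-\tau)\xi+\tau(\mathbf 1+\mathbf 1_S)$, with $\tau>0$ small.

Each edge term $|\xi_v-\tilde u_{vw}\xi_w|$ is then at most $1-\tau$ times its old value, plus $4\tau|1-\tilde u_{vw}|$, minus $\tau$ if the edge leaves $S$. For an edge leaving $S$ with $\tilde u_{vw}>0$, this holds because $\xi_v-\tilde u_{vw}\xi_w$ is nonzero and has the sign opposite to $\mathbf 1_S(v)-\mathbf 1_S(w)$. For all other edges it follows from the triangle inequality. The sum $\sum|\xi_v|$ becomes $(1-\tau)\sum|\xi_v|+\tau(n-3|S|)$. By (i), the change in $\Phi_1$ is at most
\[
\tau\big(-\Phi_1-K\eta|S|+4KC_1\beta(u)-n+3|S|\big)\le-\tau n/8 .
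\]
The move has length at most $3\tau\sqrt n$, which proves the claim.

Now let $|\theta|\le n/4$, and let $p_0=(x,z)$ satisfy $|\Phi(u,p_0)-\theta|\le n/4$. Let $p$ minimize $|\Phi(u,p)-\theta|+\frac c2\sqrt n\,\|p-p_0\|$ over the box. By the claim, $\Phi(u,p)=\theta$, and therefore $\|p-p_0\|\le C|\Phi(u,p_0)-\theta|/\sqrt n$.

To pass between two nearby points of $\cY$, first set $u$. Then use the last bound to match $\sum_vt_v$. Finally, adjust $s$ to match the mean-zero part of $t$. This last step has bounded cost, because (i) and Cheeger's inequality bound the nonzero singular values of $B$ from below. Subdividing segments shows that $F$ is $a$-regular on $\cY$ with a uniform $a$.

\smallskip\noindent\emph{No banded solution.} For $\alpha\in\{\pm1\}^V$, let $u^\alpha_{vw}=\alpha_v\alpha_w$ and $y^\alpha=(u^\alpha-\mathbf 1,-\frac{\Theta}{16}\mathbf 1)$. For $\Theta$ large we have $\|y^\alpha\|\le\Theta\sqrt n/8$, so $\cY$ contains the required ball.

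Let $(u,x,z,s)$ be $G(y^\alpha)$, with $x,z$ mapped into the box, and put $\xi_v=\alpha_vx_v$. Let $\bar\xi$ be the mean of $\xi$. By (i) and the coarea formula, $\sum_{(v,w)}|\xi_v-\xi_w|\ge\frac\eta2\sum_v|\xi_v-\bar\xi|$. As $\beta(u^\alpha)=0$, it follows that
\[
\Phi(u^\alpha,x,z)\ge-\Big|\sum_v\xi_v\Big| .
\]
Choose $\alpha$ uniformly at random. Each $\xi_v$ is bounded, is odd in $\alpha$, and depends only on $\alpha$ within distance $\kappa+1$ of $v$. Hence $\E|\sum_v\xi_v|\le C_\kappa\sqrt n$. For $n$ large, some $\alpha$ has $\Phi(u^\alpha,x,z)\ge-n/64$.

Let $\delta\sqrt n=\|F(G(y^\alpha))-y^\alpha\|$ for this $\alpha$. The first block of equations gives $\Phi(u,x,z)\ge-n/64-C\delta n$. The second gives $\Phi(u,x,z)\le-n/16+\delta n$. So $\delta\ge c$, which proves the theorem. Finally, $F$ is not injective because $B$ has a nontrivial kernel.
\end{proof}

\section{Application to Optimal Control}\label{sec:control}

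In \cite{sta}, bounds that do not depend on the time step are obtained for unconstrained linear quadratic control. We use Theorem~\ref{thm:semi}(b) to obtain such bounds with input constraints, jointly in time and on an arbitrary network, for dissipative dynamics.

\subsection{Settings}

Agents are located at the nodes of $(V,d)$. For a time step $h\in(0,1]$, consider the implicit Euler discretization
\begin{equation}\label{eqn:ocp}
\begin{aligned}
\min_{s,u}\quad&\sum_{k=1}^{K}\Big(\tfrac12\|Cs_k\|^2+\tfrac12\|u_k\|^2-q_k^\top s_k\Big)\\
\text{s.t.}\quad&(s_k-s_{k-1})/h=\Lambda s_k+Bu_k+w_k,\quad s_0=0,\quad u_k\in\mathcal U .
\end{aligned}
\end{equation}
The distance between $(v,k)$ and $(v',k')$ is $d(v,v')+h|k-k'|$.

\begin{assumption}\label{ass:control}
The matrices $\Lambda$ and $C^\top C$ are $1$-banded, and $B$ is block diagonal over the agents. The set $\mathcal U$ is a product over the agents of closed convex sets containing $0$. For some $L\ge1$ and $\alpha>0$, we have $\|\Lambda\|,\|B\|,\|C\|\le L$ and $\Lambda+\Lambda^\top\preceq-2\alpha I$.
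\end{assumption}

Let $\nabla_h$ be the backward difference quotient, let $\Lambda_h=\nabla_h-\Lambda$, and let $\Pi$ be the projection onto $\mathcal U$ at each time. The optimal input is $u=\Pi(B^\top\lambda)$, where $z=(s,\lambda)$ solves
\begin{equation}\label{eqn:kkt}
F_h(z):=\begin{bmatrix}C^\top Cs+\Lambda_h^\top\lambda\\ \Lambda_hs-B\,\Pi(B^\top\lambda)\end{bmatrix}=\begin{bmatrix}q\\ w\end{bmatrix}=:y .
\end{equation}

\subsection{Analytical Results}

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass:control} hold, and put $D=2/\alpha+L^2/\alpha^2$. For every $\kappa\ge0$ there is a $\kappa$-banded map $G_h$ such that
\[
\|F_h^{-1}(y)-G_h(y)\|\le17D\exp\Big(-\frac{\lfloor\kappa/6\rfloor}{2304\,L^4D^2}\Big)\|y\|\qquad\text{for all }y .
\]
\end{theorem}

The bound does not depend on the time step, the horizon, the network, or the set of active constraints.

\begin{proof}
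Let $\delta$ denote the difference between two solutions of \eqref{eqn:kkt}. Since $\Pi$ is firmly nonexpansive,
\[
\|C\delta s\|^2+\|\delta u\|^2\le\langle\delta s,\delta q\rangle-\langle\delta\lambda,\delta w\rangle\le\|\delta z\|\|\delta y\| .
\]
Since $\Lambda_h+\Lambda_h^\top\succeq2\alpha I$, we have $\alpha\|\delta s\|\le\|\delta w\|+L\|\delta u\|$ and $\alpha\|\delta\lambda\|\le\|\delta q\|+L\|C\delta s\|$. Hence $\alpha\|\delta z\|\le\|\delta y\|+L(\|\delta z\|\|\delta y\|)^{1/2}$, which gives $\|\delta z\|\le D\|\delta y\|$. By invariance of domain, $F_h$ is bijective. It is therefore $(1/D)$-regular on the whole space.

Put $\ell=2L^2$, and note that $\ell\ge1/D$. The nonlinear part of $F_h$ is $\ell$-Lipschitz and acts node by node. The linear part is $A=A_0+A_1$, where $A_0$ contains the difference quotients. Here $A$ is $1$-banded, $\|A_1\|\le\ell$, and $A_0$ is $h$-banded with $\|A_0\|\le2/h$. The matrices $H=I+AA^\top/\ell^2$ and $H_0=I+A_0A_0^\top/\ell^2$ satisfy $H_0/3\preceq H\preceq3H_0$.

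The spectrum of $H_0$ lies in $[1,\chi^2]$, where $\chi=1+2/(h\ell)$. The Chebyshev construction gives a polynomial $p$ of degree $\lceil\chi\rceil-1$ with
\[
|1-tp(t)|\le2\Big(\frac{\chi-1}{\chi+1}\Big)^{\lceil\chi\rceil}<\frac13\qquad\text{on }[1,\chi^2].
\]
So $W=p(H_0)/4$ satisfies $H^{-1}/18\preceq W\preceq H^{-1}$, and its bandwidth is at most $2h\chi\le4$. Apply Theorem~\ref{thm:semi}(b) with $\beta=18$ and $n=\lfloor\kappa/6\rfloor$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Sparse banded bi-Lipschitz maps whose Jacobians have bounded variation along coordinate lines admit exponentially accurate banded inverses on every finite metric space. The proof uses the change of variables formula, and Theorem~\ref{thm:counter} shows that regularity on a ball around the target is not enough by itself. For semilinear systems, regularity does suffice and the rates are explicit.

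Three questions remain open. We do not know whether Theorem~\ref{thm:main} holds without the bounded variation hypothesis, which enters only in \eqref{eqn:s}. We do not know whether its rate can be made independent of $\Delta$. Finally, the rate in Theorem~\ref{thm:semi}(a) is of order $(a/b)^2$, and it would be interesting to know whether the order $a/b$ of the linear theory can be attained.

\end{document}
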